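# An exact stop condition for subgradient descent in the relaxed (max,+) problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlesinger, Vodolazskiy and Lopatka proved that subgradient descent for the dual relaxed labeling problem can be stopped with weights that are nearly feasible and nearly optimal. We remove both errors and leave the descent unchanged. If a relaxed labeling exists, and the steps tend to zero and have infinite sum, then an exactly optimal relaxed labeling is obtained after finitely many iterations. It is built by plain averaging of the vertices and edges chosen by the descent, and is detected by integer counters in linear time per iteration. Optimality is certified by one inequality for integer qualities and by orthogonal projections for real qualities. For steps $i^{-a}$, $0<a<1$, we bound the time at which optimal relaxed labelings appear. The bound is polynomial in the problem size and two condition parameters, and exponential only in a polynomial of the size of the largest connected fractional region. An exponential dependence on that size is unavoidable for plain averaging.

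**Key words:** labeling problem, relaxation, subgradient descent, primal recovery, finite termination, perceptron cycling theorem

## 1 Introduction: main concepts and the problem

Consider finite sets $T$ of pixels and $K$ of labels, and a non-empty set $\mathcal T$ of unordered pairs $tt'$ of neighbouring pixels. As in [1], a pair $(t,k)\in T\times K$ is a *vertex*, and a pair $((t,k),(t',k'))$ with $tt'\in\mathcal T$ is an *edge*. We call both *entries*. The entries are divided into *blocks*: the block $t$ contains the vertices of the pixel $t$, and the block $tt'$ contains the edges of the pair $tt'$.

Every entry $e$ has a real quality $c_e$. Entries of quality $-\infty$ are also allowed. They are deleted, so that their weights are always zero.

Let $X$ be the set of arrays $x=(\alpha,\beta)$ of non-negative vertex and edge weights that sum to one in every block. An ordered pair $(t,t')$ of neighbours is a *link* between the blocks $t$ and $tt'$. Each link contributes $|K|$ coordinates to the *residual*

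$$(Ax)_{tt'}(k)=\sum_{k'\in K}\beta((t,k),(t',k'))-\alpha(t,k),\qquad k\in K .$$

Thus $Ax\in\mathbb R^m$, where $m=2|\mathcal T||K|$. A *relaxed labeling* is an array $x\in X$ with $Ax=0$. It is *optimal* if it maximizes the quality $G(x)=\langle c,x\rangle$ among relaxed labelings. We assume throughout that a relaxed labeling exists, which is automatic when no entry is deleted. Arithmetic is exact and norms are Euclidean.

An array $x\in X$ of zeros and ones is a *choice*. It picks one entry in every block, and these entries need not agree with each other. The residual of a choice has at most two non-zero coordinates per link, so

$$Ax\in\{0,\pm1\}^m,\qquad \|Ax\|\le L:=2\sqrt{|\mathcal T|}. \tag{1}$$

The question of this paper is whether finitely many choices made by subgradient descent give an optimal relaxed labeling exactly. Theorems 3 and 4 answer it positively for every step sequence admitted in [1].

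## 2 Equivalent transformations and the structure of the optimum

A vector $\varphi\in\mathbb R^m$ transforms the qualities into the equivalent qualities $c^\varphi=c+A^\top\varphi$. Put

$$G^\varphi(x)=G(x)+\langle\varphi,Ax\rangle,\qquad P(\varphi)=\max_{x\in X}G^\varphi(x).$$

The *power* $P(\varphi)$ is the sum of the block maxima of $c^\varphi$. By linear programming duality, its minimum $P^*$ is attained and equals the optimal quality.

The *deficit* $D_e(\varphi)\ge0$ is the maximum of $c^\varphi$ over the block of $e$, minus $c^\varphi_e$. For $x\in X$,

$$P(\varphi)-G^\varphi(x)=\sum_e x_eD_e(\varphi). \tag{2}$$

The columns of $A$ have norm at most $L$, so

$$|D_e(\varphi)-D_e(\psi)|\le 2L\|\varphi-\psi\|. \tag{3}$$

An entry is *essential* if it has positive weight in some optimal relaxed labeling. By (2), essential entries have zero deficit at every minimizer of $P$.

The strict complementarity theorem [2] gives an optimal relaxed labeling $x^*$ and a minimizer $y$ such that $x^*_e+D_e(y)>0$ for all $e$. Hence $x^*$ is positive on all essential entries, and there is $\rho\in(0,1]$ with

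$$D_e(y)\ge\rho\quad\text{for every non-essential entry }e. \tag{4}$$

We fix such $x^*,y,\rho$. They occur only in the analysis.

Any set of blocks splits into *components*, connected by links with both ends in the set. A component $C$ *owns* the links with at least one end in $C$, together with their coordinates. Different components own disjoint sets of links. For $s\in\mathbb R^m$, the vector $s|_C$ is obtained by setting to zero the coordinates not owned by $C$.

A block with two or more essential entries is *fractional*. The components of the set of fractional blocks are *clusters*. Let $d\ge2$ be an integer such that no cluster owns more than $d$ coordinates.

## 3 Subgradient descent and what is known about its output

Fix steps that satisfy

$$\gamma_i>0,\qquad \gamma_i\to0,\qquad \sum_i\gamma_i=\infty. \tag{5}$$

The descent starts at $\varphi^1=0$. Iteration $i$ consists of two operations.

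1. *Pick an entry of zero deficit at $\varphi^i$ in every block, breaking ties arbitrarily. Denote this choice by $x^i$.*
2. *Set $s^i=Ax^i$ and $\varphi^{i+1}=\varphi^i-\gamma_is^i$.*

The main result of [1] says that for every $\delta>0$ there is an iteration $i$ at which some relaxed labeling $x$ satisfies

$$D_e(\varphi^i)>\delta\ \Rightarrow\ x_e=0. \tag{6}$$

Such an $x$ is within $\delta(|T|+|\mathcal T|)$ of the optimal quality. The condition is tested there by an auxiliary quadratic minimization, whose output satisfies $\|Ax\|^2\le\varepsilon$ in place of $Ax=0$. Both $\delta$ and $\varepsilon$ must be positive.

Another approach takes weighted averages of the choices. Under suitable conditions on steps and weights, these approach the optimal set in the limit [3–5]. For a polyhedral dual function with a unique minimizer, error $\varepsilon$ is reached in $O(1/\varepsilon)$ iterations with a step depending on $\varepsilon$ [6]. The averages can be made feasible by solving small transportation problems [7]. Optimality is then still guaranteed only in the limit, and the repair may put weight on forbidden edges.

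Smoothing gives explicit bounds for approximate solutions, and exact recovery when the relaxation is tight and its solution is unique [8]. The classical exact stop condition for the descent is $s^i=0$, which can hold only for a tight relaxation (see [9]). A recent finite termination result for Polyak-type steps [10] likewise ends with a solution of the unrelaxed problem.

An approximate solution can of course be passed to a linear programming routine for exact completion. The next sections show that no such routine is needed, even if all optimal relaxed labelings are fractional and neither the primal nor the dual solution is unique.

## 4 Optimal relaxed labelings contained in the descent

Call a finite non-empty set $I$ of iterations *balanced* if

$$\sum_{i\in I}s^i=0. \tag{7}$$

The steps do not occur in (7), so it is an equation between integer vectors. The mean $|I|^{-1}\sum_{i\in I}x^i$ over a balanced set is a relaxed labeling. If the set is late enough, there is no loss of quality either.

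**Theorem 1.** *Under (5) there is an $n$ with the following property. If every entry of positive weight in a relaxed labeling was chosen at some iteration $i\ge n$, then this relaxed labeling is optimal.*

It remains to find balanced sets. For monotone steps they occur as intervals.

**Theorem 2.** *Let the steps satisfy (5) and be non-increasing. Then there are infinitely many disjoint intervals of consecutive iterations, of bounded length, over each of which the arithmetic mean of the choices $x^i$ is an optimal relaxed labeling.*

For general steps we let a counter skip iterations. The rule for skipping comes from the perceptron cycling theorem.

**Cycling theorem** (Block and Levin [11]; see also [12]). *For every finite set $F\subset\mathbb R^m$ there is a number $M$ such that every sequence with $z_0=0$, $z_{j+1}=z_j+f_j$, $f_j\in F$ and $\langle z_j,f_j\rangle\le0$ satisfies $\|z_j\|\le M$ for all $j$.*

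For integer vectors, boundedness forces a repetition, as observed in [12]. The theorem was used in [13] to bound the error of averages in herding. Here it is applied to a counter that observes the descent and does not influence it.

## 5 Finding balanced sets

Divide the iterations into consecutive *windows*, closing each window as soon as its steps sum to at least one. The following test is applied to each window.

1. *Mark the blocks whose chosen entry is not constant over the window. Find the components of the marked set.*
2. *If a link with two unmarked ends has a non-zero residual, the window fails.*
3. *For each component $C$, scan the window with two counters, both starting at zero. The plain counter adds $s^i|_C$ at every iteration. The selective counter $z$ adds $s^i|_C$ only if $\langle z,s^i|_C\rangle\le0$.*
4. *If an addition brings a counter to a value it has had before, let $I_C$ be the set of iterations it added between the two occurrences. If this happens to neither counter of some component, the window fails.*
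5. *If the window has not failed, it passes and outputs an array $x$. On the blocks of each component $C$, this is the mean of $x^i$ over $i\in I_C$. On unmarked blocks it is the constant choice.*

The coordinates of a counter are integers whose absolute values do not exceed the number of iterations in the window. Repetitions can therefore be found by radix sort. The test takes $O(|T|+|\mathcal T||K|)$ integer operations per iteration and stores the data of one window.

**Theorem 3.** *Let the steps satisfy (5), and let ties be broken arbitrarily. Every output of the test is a relaxed labeling. All but finitely many windows pass the test and output an optimal relaxed labeling.*

## 6 The exact stop condition

Suppose that a window has output $x$, and let $\varphi$ be the point reached at its end. Since $x$ is feasible, $P(\varphi)-G(x)$ bounds its error, even in the presence of forbidden edges. Either of the following conditions certifies that the error is zero.

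**Condition A, for integer qualities:**

$$\sum_{\text{blocks }b}\ \max\{D_e(\varphi): e\in b,\ x_e>0\}<(|K|+1)^{-(m+|T|)} . \tag{8}$$

**Condition B, for real qualities.** Order the entries by increasing deficit at $\varphi$. For an initial segment $J$ of this order, consider the affine set of all $\psi$ such that entries of $J$ in the same block have equal qualities $c^\psi$. If this set is non-empty, let $\psi_J$ be the orthogonal projection of $\varphi$ onto it. The condition is that $P(\psi_J)=G(x)$ for some $J$.

Condition A is the usual argument about denominators of basic solutions. The projection in Condition B follows the finite termination technique for interior point methods [14]. Neither condition changes $x$.

**Theorem 4.** *Let the steps satisfy (5).*

*(a) For integer qualities, Condition A implies that $x$ is optimal, and it holds at all but finitely many windows.*

*(b) For real qualities, Condition B implies that $x$ is optimal and that $\psi_J$ minimizes the power, and it holds at all but finitely many windows.*

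Thus the descent stops after finitely many iterations with an exact solution, and no tolerance has to be chosen. It suffices to check the condition on any infinite set of windows, for example those whose numbers are powers of two.

The proof also shows that, for each $\delta>0$, all late outputs satisfy (6). So the statement of [1] follows, with an explicit and optimal witness.

## 7 The number of iterations

### 7.1 An upper bound

The test treats components separately. For this reason the exponential factor below depends on the largest cluster and not on the whole image.

**Theorem 5.** *Let $\gamma_i=i^{-a}$ with $0<a<1$, and put $\Lambda=|\mathcal T|+\|y\|+1/\rho$. There are numbers*

$$B\le(\Lambda d^{\,d})^{O(1)},\qquad n_0\le\Lambda^{O(1)}\,2^{O(d^2\log d)},$$

*with implied constants depending only on $a$, such that for every $n\ge n_0$:*

*(a) every output of a window starting at or after iteration $n$ is optimal;*

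*(b) among the windows contained in $[n,2n)$, at most $B$ fail and at least one passes;*

*(c) $P(\varphi^n)-P^*\le Bn^{-a}$.*

The theorem bounds the time at which optimal relaxed labelings are produced. The exact certificates of Section 6 may come later. Until then, (c) bounds the duality gap that the algorithm observes.

### 7.2 An example with exponentially small weights

Relaxed labeling problems can encode general linear programs, including repeated halving [15]. We use a direct construction of this kind.

Take $K=\{0,1,2\}$ and pixels $t_j,t_j',t_j''$ for $j=1,\dots,\ell$. The neighbours and their *permitted* label pairs are as follows.

| Neighbours | Permitted label pairs |
|---|---|
| $t_jt_j'$ and $t_j't_j''$ | $(0,0),(1,1),(2,2)$ |
| $t_j''t_j$ | $(0,0),(1,2),(2,1)$ |
| $t_jt_{j+1}$, $j<\ell$ | $(1,1),(1,2),(0,0),(2,0)$ |

All vertices are permitted except those with label $0$ in $t_1,t_1',t_1''$. Edges through these three vertices are also excluded.

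**Theorem 6.** *(a) Give quality $0$ to the permitted entries and $-\infty$ to the others. One can take $\Lambda=4\ell$ and $d\le24\ell$, and no window with fewer than $2^\ell$ iterations passes.*

*(b) Give quality $0$ to the permitted entries other than $(t_\ell,1)$, and $-100\ell$ to all remaining entries. If $\gamma_i\le i^{-1/2}$ and $\delta<48\ell$, then no relaxed labeling satisfies (6) at any iteration $i\le4^\ell$.*

By (a), the bound on $n_0$ must contain a factor $2^{\Omega(d)}$. By (b), the iteration whose existence is proved in [1] can also be exponentially late, even when $\delta$ is a fixed fraction of the range of the qualities.

## 8 Concluding remarks

Under the step conditions of [1], the unchanged descent gives an exactly feasible and exactly optimal relaxed labeling in finite time. The auxiliary quadratic problem is replaced by counting. For integer qualities, no linear system is solved at any stage.

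The result does not give a polynomial algorithm for linear programming. The parameters $\|y\|$ and $1/\rho$ may be large, and the dependence on $d$ is determined only between $2^{\Omega(d)}$ and $2^{O(d^2\log d)}$. We report no experiments.

## References

1. M. Schlesinger, E. Vodolazskiy, N. Lopatka. Stop condition for subgradient minimization in dual relaxed (max,+) problem. *EMMCVPR*, 2011.
2. A.J. Goldman, A.W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
3. T. Larsson, M. Patriksson, A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Math. Program.* 86:283–312, 1999.
4. K.M. Anstreicher, L.A. Wolsey. Two "well-known" properties of subgradient optimization. *Math. Program.* 120:213–220, 2009.
5. E. Gustavsson, M. Patriksson, A.-B. Strömberg. Primal convergence from dual subgradient methods for convex optimization. *Math. Program.* 150:365–390, 2015.
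6. S. Supittayapornpong, L. Huang, M.J. Neely. Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617.
7. B. Savchynskyy, S. Schmidt. Getting feasible variable estimates from infeasible ones: MRF local polytope study. arXiv:1210.4081.
8. J.N. Lee, A. Pacchiano, P. Bartlett, M.I. Jordan. Accelerated message passing for entropy-regularized MAP inference. *ICML*, 2020.
9. A.M. Rush, M. Collins. A tutorial on dual decomposition and Lagrangian relaxation for inference in natural language processing. arXiv:1405.5208.
10. J. Lee. Projection compensates for an overestimated Polyak target. arXiv:2612.04757.
11. H.D. Block, S.A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26:229–235, 1970.
12. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
13. A.E. Gelfand, Y. Chen, M. Welling, L. van der Maaten. On herding and the perceptron cycling theorem. *NIPS*, 2010.
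14. S. Mehrotra, Y. Ye. Finding an interior point in the optimal face of linear programs. *Math. Program.* 62:497–515, 1993.
15. D. Průša, T. Werner. Universality of the local marginal polytope. *IEEE Trans. PAMI* 37(4):898–904, 2015.

## A Appendix

Call a choice *good* if all its entries are essential, and *bad* otherwise. An iteration is good or bad according to its choice. By (2) and (4),

$$G^y(x)=P^*\ \text{ for good }x,\qquad G^y(x)\le P^*-\rho\ \text{ for bad }x. \tag{9}$$

Let $Z$ be the convex hull of the residuals of good choices, and let $V$ be its linear span. For a cluster $C$, put $Z_C=\{z|_C:z\in Z\}$, and let $V_C$ be its span. Write

$$\varphi^i-y=u^i+v^i,\qquad u^i\perp V,\quad v^i\in V,$$

and set

$$r=(2\sqrt d)^{-d},\qquad \kappa=2L^2/r,\qquad \kappa_0=2d/r .$$

We write $h_+=\max(h,0)$. The *total step* of a set of iterations is the sum of their steps.

**Lemma 1.** *The set $Z$ is the orthogonal direct sum of the sets $Z_C$. Each $Z_C$ contains the ball of radius $r$ about the origin in $V_C$. Consequently, $Z$ contains the ball of radius $r$ about the origin in $V$.*

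*Proof.* Let $X_0$ be the face of $X$ supported on the essential entries. It is a product of simplices, and $Z=AX_0$. On $X_0$, the coordinates owned by a cluster depend only on the weights in that cluster. All other coordinates are constant, and are zero because $Ax^*=0$. This proves the first claim.

The point $x^*$ is in the relative interior of $X_0$, so the origin is in the relative interior of $Z_C$. Suppose that $j=\dim V_C\ge1$. A facet of $Z_C$ contains $j$ affinely independent extreme points $p_1,\dots,p_j$. These are integer vectors of norm at most $\sqrt d$. They are linearly independent, since their affine hull misses the origin.

The distance from the origin to this affine hull is

$$\left(\frac{\operatorname{Gram}(p_1,\dots,p_j)}{\operatorname{Gram}(p_2-p_1,\dots,p_j-p_1)}\right)^{1/2}\ge(2\sqrt d)^{-(j-1)}\ge r .$$

Here the Gram determinant in the numerator is a positive integer, and the denominator is bounded by Hadamard's inequality. ∎

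The next estimate is a drift inequality of the kind used in [6] near a unique minimizer. We apply it only in the directions of $V$.

**Lemma 2.** *At a good iteration, $u^{i+1}=u^i$, $P(\varphi^i)=P^*+\langle s^i,v^i\rangle$, and*

$$\|v^{i+1}\|\le\begin{cases}\|v^i\|-r\gamma_i/2,&\text{if }\|v^i\|\ge\kappa\gamma_i/2,\\ \kappa\gamma_i,&\text{otherwise.}\end{cases} \tag{10}$$

*For each cluster $C$, the same estimate holds for $v^i|_C$ with $\kappa_0$ in place of $\kappa$.*

*Proof.* We have $s^i\in V$, so $u^{i+1}=u^i$ and $v^{i+1}=v^i-\gamma_is^i$. By (9), $G^{\varphi^i}(x)=P^*+\langle Ax,v^i\rangle$ for every good choice $x$. This gives the formula for $P(\varphi^i)$ and shows that $s^i$ maximizes $\langle\cdot,v^i\rangle$ over $Z$. By Lemma 1, $\langle s^i,v^i\rangle\ge r\|v^i\|$. Hence

$$\|v^{i+1}\|^2\le\|v^i\|^2-2\gamma_ir\|v^i\|+\gamma_i^2L^2 .$$

If $\|v^i\|\ge\gamma_iL^2/r$, the right side is at most $(\|v^i\|-r\gamma_i/2)^2$, and $\|v^i\|\ge r\gamma_i/2$. Otherwise $\|v^{i+1}\|\le\gamma_iL^2/r+\gamma_iL\le\kappa\gamma_i$.

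Since $Z$ is a direct sum, $s^i|_C$ maximizes $\langle\cdot,v^i|_C\rangle$ over $Z_C$. The same computation applies with $\sqrt d$ in place of $L$. ∎

**Lemma 3.** *Let $y'\in y+V^\perp$ and $\sigma>0$ satisfy $G^{y'}(x)\le P^*-\sigma$ for every bad choice $x$. Suppose that $\gamma_j\le\sigma/(2L\kappa)$ for all $j\ge i$, and put*

$$W=\{y'+w:\ w\in V,\ \|w\|\le\sigma/(2L)\}.$$

*Then $\operatorname{dist}(\varphi^j,W)$ is non-increasing for $j\ge i$, and*

$$\sum_{j\ge i,\ j\text{ bad}}\gamma_j\le\frac2\sigma\operatorname{dist}(\varphi^i,W)^2 .$$

*Proof.* We have

$$\operatorname{dist}(\varphi^j,W)^2=\|u^j-(y'-y)\|^2+\big(\|v^j\|-\sigma/(2L)\big)_+^2 .$$

Since $\kappa\gamma_j\le\sigma/(2L)$, Lemma 2 shows that a good iteration does not increase this quantity.

Let $j$ be bad, and let $y'+w$ be the point of $W$ nearest to $\varphi^j$. Then

$$\langle s^j,\varphi^j-y'-w\rangle=P(\varphi^j)-G^{y'}(x^j)-\langle s^j,w\rangle\ge\sigma/2 .$$

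The squared distance therefore falls by at least $\gamma_j\sigma-\gamma_j^2L^2\ge\gamma_j\sigma/2$. Summing over $j$ proves the claim. ∎

Convergence of the points $\varphi^i$ is standard for square-summable steps [4]. We need it under (5) alone.

**Lemma 4.** *Under (5), the bad iterations have finite total step, $v^i\to0$, and $\varphi^i$ converges to a minimizer $\varphi^*$ of $P$.*

*Proof.* By (9), Lemma 3 applies with $y'=y$, $\sigma=\rho$ and large $i$. This proves the first claim. The vector $u^i$ changes only at bad iterations, by at most $L\gamma_i$, so it converges.

Fix $\eta>0$. Take $i$ so large that $\kappa\gamma_j\le\eta$ for $j\ge i$, and that the bad iterations from $i$ on have total step at most $\eta/L$. The good iterations have infinite total step, so (10) forces $\|v^j\|\le\eta$ for some $j\ge i$. From then on, good iterations do not increase $\max(\|v\|,\eta)$, and bad iterations increase it by at most $\eta$ in total. Hence $\limsup\|v^j\|\le2\eta$, and so $v^j\to0$.

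Thus $\varphi^j$ converges. By Lemma 2, $P(\varphi^j)\to P^*$ along the good iterations, so the limit is a minimizer. ∎

*Proof (Theorem 1).* By Lemma 4 there is an $n$ such that

$$2L\|\varphi^i-\varphi^*\|<\rho\qquad\text{for all }i\ge n. \tag{11}$$

Let $x$ be a relaxed labeling as in the theorem. By (3), $D_e(\varphi^*)<\rho$ whenever $x_e>0$. Applying (2) at the two minimizers $y$ and $\varphi^*$ gives

$$\sum_ex_e\big(D_e(y)-D_e(\varphi^*)\big)=0 .$$

The terms of essential entries vanish. By (4), the term of a non-essential entry is positive if $x_e>0$. Hence $x$ is supported on essential entries, and (2) gives $G(x)=P^*$. ∎

*Proof (Theorem 2).* Suppose that the iterations $i,\dots,j-1$ are good and that $\|v^l\|\le b$ for $i\le l\le j$. Since $s^l=(v^l-v^{l+1})/\gamma_l$,

$$\sum_{l=i}^{j-1}s^l=\frac{v^i}{\gamma_i}+\sum_{l=i+1}^{j-1}\Big(\frac1{\gamma_l}-\frac1{\gamma_{l-1}}\Big)v^l-\frac{v^j}{\gamma_{j-1}} .$$

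For non-increasing steps this gives

$$\Big\|\sum_{l=i}^{j-1}s^l\Big\|\le\frac{2b}{\gamma_{j-1}}. \tag{12}$$

The same implication holds for the restrictions of all these vectors to a cluster.

Call $i$ *exceptional* if it is bad or if $\|v^i\|>2\kappa\gamma_i$. Put $w_i=(\|v^i\|-\kappa\gamma_i)_+$. By (10) and (1),

$$w_{i+1}\le\kappa(\gamma_i-\gamma_{i+1})+\begin{cases}(w_i-r\gamma_i/2)_+,&i\text{ good},\\ w_i+L\gamma_i,&i\text{ bad}.\end{cases}$$

At a good exceptional iteration, $w_i>\kappa\gamma_i\ge r\gamma_i/2$. Summing these inequalities and using Lemma 4, we find that the exceptional iterations have finite total step.

Fix an integer $p>(16\kappa+1)^m$, and divide the iterations into consecutive groups $\{i,\dots,i+p-1\}$. The groups with $\gamma_{i+p}<\gamma_i/2$ have finite total step, because their first steps decrease geometrically. Any other group that contains an exceptional iteration $l$ has total step at most $2p\gamma_l$. So these groups also have finite total step.

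By (5), infinitely many groups remain. In each of them, (12) with $b=2\kappa\gamma_i$ bounds the norms of the $p$ partial sums

$$\sum_{l=i}^{j-1}s^l,\qquad i\le j<i+p,$$

by $8\kappa$. These sums are integer vectors, so two of them coincide. The group therefore contains a balanced interval. By Theorem 1, the mean over this interval is optimal for all late groups. ∎

*Proof (Theorem 3).* An output $x$ belongs to $X$. Consider a link owned by a component $C$. Each of its ends is either in $C$ or unmarked, so on both ends $x$ equals the mean of $x^i$ over $I_C$. Since $\sum_{i\in I_C}s^i|_C=0$, the residual of the link is zero. The other links have zero residual by step 2. Hence $x$ is a relaxed labeling.

For a window, let $\bar\gamma$ be its largest step. Let $\omega$ be the diameter of the set of its points $\varphi^i$, including the point reached at its end. By (5) and Lemma 4, both numbers tend to zero along the windows.

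A failure in step 2 means that some coordinate of $s^i$ is constantly $1$ or constantly $-1$ in the window. This implies $\omega\ge1$, so it happens only finitely often.

Take $M$ from the cycling theorem for $F=\{0,\pm1\}^m$. A selective counter has norm at most $M$, so it takes at most $Q=(2\lceil M\rceil+1)^m$ values. These constants do not depend on the window or on the component.

Suppose that a selective counter has no repetition in a window. It then makes fewer than $Q$ additions, and the skipped iterations form at most $Q$ intervals. During such an interval $i,\dots,j-1$, its value $z$ is constant. The products $\langle z,s^l\rangle=\langle z,s^l|_C\rangle$ are positive integers, so

$$\sum_{l=i}^{j-1}\gamma_l\le\Big\langle z,\sum_{l=i}^{j-1}\gamma_ls^l\Big\rangle=\langle z,\varphi^i-\varphi^j\rangle\le M\omega .$$

The total step of the window is at least one, and hence $1\le Q(\bar\gamma+M\omega)$. This is false for all late windows. So all late windows pass, and their outputs are optimal by Theorem 1. ∎

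*Proof (Theorem 4).* (a) The polytope of relaxed labelings is defined by $x\ge0$, $Ax=0$ and $\sum_k\alpha(t,k)=1$ for $t\in T$. There are $m+|T|$ equations, each with at most $|K|+1$ non-zero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the coordinates of each extreme point have a common denominator at most

$$H=(|K|+1)^{(m+|T|)/2}.$$

Distinct qualities of extreme points therefore differ by at least $H^{-2}$.

Write $x$ as a convex combination, with positive coefficients, of extreme points $x'$. Their supports lie in the support of $x$. If (8) holds, then (2) gives

$$P^*-G(x')\le P(\varphi)-G(x')<H^{-2}.$$

So every $x'$ is optimal, and hence $x$ is optimal.

Every entry of positive weight in $x$ was chosen during the window. By (3), its deficit at $\varphi$ is at most $2L\omega$, which tends to zero. Thus (8) holds at all late windows.

(b) The equality $P(\psi_J)=G(x)$ implies optimality of both $x$ and $\psi_J$ by weak duality.

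Let $J^*=\{e:D_e(\varphi^*)=0\}$. For $\varphi$ close to $\varphi^*$, this set is an initial segment of the order, by (3). The corresponding affine set contains $\varphi^*$, so $\|\psi_{J^*}-\varphi^*\|\le\|\varphi-\varphi^*\|$.

At late windows, entries outside $J^*$ therefore have positive deficit at $\psi_{J^*}$. The maximum in each block is then attained in $J^*$, and by construction it is attained by all entries of $J^*$ in that block. A late output $x$ is optimal, so its support lies in $J^*$. Now (2) gives $P(\psi_{J^*})=G(x)$. ∎

*Proof (Theorem 5).* Call a number *moderate* if it is at most $(\Lambda/r)^{O(1)}$, with the exponent depending only on $a$. The numbers $L$ and $\kappa$ are moderate. In Steps 1–3, $n$ is assumed to exceed a sufficiently large moderate number.

*Step 1: a good iteration with small $v^i$.* Put

$$i_0=\lceil(2L\kappa/\rho)^{1/a}\rceil,\qquad R=\|y\|+Li_0+1.$$

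Both are moderate, and $\|\varphi^{i_0}-y\|\le R-1$. Lemma 3 with $y'=y$ and $\sigma=\rho$ gives $\|\varphi^j-y\|\le R$ for $j\ge i_0$. It also bounds the total step of the bad iterations from $i_0$ on by $2R^2/\rho$.

There is a good iteration $i\in[n/2,n)$ with $\|v^i\|<\kappa\gamma_i/2$. Otherwise (10) would give

$$0\le\|v^n\|\le R+(L+r)\frac{2R^2}{\rho}-\frac r2\lfloor n/2\rfloor n^{-a},$$

and the right side is negative. Fix such an $i$, and note that $\gamma_i\le2\gamma_n$.

*Step 2: Lemma 3 on the scale of $\gamma_i$.* Put

$$\sigma=2L\kappa\gamma_i,\qquad\lambda=2\sigma/\rho,\qquad y'=y+(1-\lambda)u^i .$$

Since $n$ is large, $\lambda\le1$. By Lemma 2, every choice $x$ satisfies

$$G^{y+u^i}(x)\le P(\varphi^i)+L\|v^i\|\le P^*+2L\|v^i\|\le P^*+\sigma .$$

For a bad choice, (9) then gives

$$G^{y'}(x)=\lambda G^y(x)+(1-\lambda)G^{y+u^i}(x)\le P^*-\lambda\rho+\sigma=P^*-\sigma .$$

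So Lemma 3 applies to $y'$ and $\sigma$ from iteration $i$ on. The ball $W$ has radius $\kappa\gamma_i\ge\|v^i\|$, whence $\operatorname{dist}(\varphi^i,W)=\lambda\|u^i\|\le\lambda R$. We obtain

$$\|\varphi^j-y'\|\le\lambda R+\kappa\gamma_i\quad(j\ge i),\qquad\sum_{j\ge i,\ j\text{ bad}}\gamma_j\le\frac{8\sigma R^2}{\rho^2}.$$

Both bounds are moderate multiples of $\gamma_n$, and the first also holds for the limit $\varphi^*$. Hence there is a moderate $B_0$, independent of $n$, such that

$$\|\varphi^j-\varphi^*\|\le B_0\gamma_n\quad(j\ge n),\qquad\sum_{j\ge n,\ j\text{ bad}}\gamma_j\le B_0\gamma_n. \tag{13}$$

Set $B=LB_0$. The power is $L$-Lipschitz, so (c) follows. Once $2LB_0\gamma_n<\rho$, inequality (11) holds, and the proof of Theorem 1 gives (a).

*Step 3: few windows contain a bad iteration.* All steps in $[n,2n)$ are at least $\gamma_n/2$. By (13), this interval contains at most $2B_0\le B$ bad iterations. Every window has total step less than two, so at least $n^{1-a}/4-2>B$ windows lie within $[n,2n)$. It remains to show that each such window passes if all its iterations are good.

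*Step 4: such a window passes.* The window has at least $n^a$ iterations. Since $v^j\to0$, the vector $v^j$ is the projection of $\varphi^j-\varphi^*$ onto $V$. So $\|v^j\|\le B_0\gamma_n$ by (13). For a cluster $C$, Lemma 2 gives, throughout the window,

$$\big\|v^{j+1}|_C\big\|\le\max\Big(\big\|v^j|_C\big\|-r\gamma_n/4,\ \kappa_0\gamma_n\Big).$$

After the first $\lceil4B_0/r\rceil$ iterations we therefore have $\|v^j|_C\|\le\kappa_0\gamma_n$, up to and including the end of the window.

By (12), the partial sums of $s^j|_C$ starting from that moment have norm at most $4\kappa_0$. They are integer vectors supported on a fixed set of at most $d$ coordinates, so they take at most $(8\kappa_0+1)^d$ values. Two of them coincide if

$$n^a\ge\lceil4B_0/r\rceil+(8\kappa_0+1)^d .$$

This inequality and all earlier requirements on $n$ hold for $n\ge n_0$, with $n_0\le\Lambda^{O(1)}2^{O(d^2\log d)}$. Thus each cluster $C$ has a non-empty interval in the window over which $s^j|_C$ sums to zero.

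All chosen entries are essential, so every marked block is fractional. Every component of the marked set therefore lies in a cluster and owns only links owned by that cluster. Its plain counter repeats over the interval just found.

Finally, a link with two unmarked ends has a constant residual. If a cluster owns the link, this constant sums to zero over a non-empty interval, and so is zero. If no cluster owns it, the residual is zero by Lemma 1. The window passes, which proves (b). ∎

*Proof (Theorem 6).* Consider a relaxed labeling supported on permitted entries. The $j$-th triangle forces $\alpha(t_j,1)=\alpha(t_j,2)$. The pair $t_jt_{j+1}$ forces

$$\alpha(t_{j+1},1)+\alpha(t_{j+1},2)=\alpha(t_j,1).$$

Since $\alpha(t_1,0)=0$, we get $\alpha(t_j,1)=\alpha(t_j,2)=2^{-j}$. These values determine all other weights. They give a relaxed labeling $\hat x$ that is positive on every permitted entry.

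(a) All permitted entries are essential, so we may take $y=0$ and $\rho=1$. As $|\mathcal T|=4\ell-1$, we have $\Lambda=4\ell$, and we may take $d=m\le24\ell$. Any output equals $\hat x$. Its weight $2^{-\ell}$ cannot be the mean of fewer than $2^\ell$ zeros and ones.

(b) No relaxed labeling is supported on entries of quality zero, since $\hat x$ uses $(t_\ell,1)$. Obtain $x'\in X$ from $\hat x$ by moving the weight of this vertex to $(t_\ell,2)$, keeping all edge weights. Then $G(x')=0$. The pixel $t_\ell$ has at most three neighbours, so $\|Ax'\|\le\sqrt6\,2^{-\ell}$.

All qualities are non-positive, and hence

$$\langle\varphi^i,s^i\rangle\ge G^{\varphi^i}(x^i)\ge G^{\varphi^i}(x')\ge-\sqrt6\,2^{-\ell}\|\varphi^i\| .$$

Let $\mu=\max_{i\le4^\ell}\|\varphi^i\|$. Expanding $\|\varphi^i-\gamma_is^i\|^2$ and summing gives

$$\mu^2\le2\sqrt6\,2^{-\ell}\mu\sum_{i\le4^\ell}\gamma_i+L^2\sum_{i\le4^\ell}\gamma_i^2\le4\sqrt6\,\mu+16\ell(1+\ell\ln4)\le10\mu+39\ell^2 .$$

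Therefore $\mu\le13\ell$. Each column of $A$ has at most four non-zero elements, so $|c_e^{\varphi^i}-c_e|\le26\ell$ for $i\le4^\ell$. Every block contains an entry of quality zero. Hence each entry of quality $-100\ell$ has deficit at least $48\ell>\delta$, and (6) excludes all these entries. ∎
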